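# The Unordered Set Estimator Is Uniformly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sampling without replacement, combined with the unordered set estimator of Kool et al. (2020) and Murthy (1957), is the best unbiased way to estimate an expectation from $k$ distinct outcomes and their probabilities. It is best for every distribution, every integrand and every convex loss, even against competitors that choose their own adaptive sampling rule. The reason is that the unordered sample is a *complete* statistic once the domain has $2k+1$ elements. This threshold is exact: with $k+1$ to $2k$ elements, no best estimator exists. Completeness also shows that Gumbel-Top-$k$ sampling is the only way to draw $k$ outcomes such that the probability of a set depends only on the probabilities of its members. For policy gradients, the unordered set estimator with built-in baseline has the smallest covariance among all such unbiased estimators whose advantages sum to zero. We also derive the uniformly best estimators for tree-shaped rollouts of a sequence model.

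## 1 Introduction

All roads lead to the unordered set! Kool et al. (2020) use a sample without replacement to estimate

$$\mathbb E_{x\sim p}[f(x)]=\sum_{x\in D}p(x)f(x)\tag{1}$$

and its gradient. They Rao-Blackwellize three different estimators and arrive at the same formula each time. In their experiments it does well at both high and low entropy, where its competitors tend to do well in only one regime. This leaves open whether a fourth estimator, or a different way to sample, could do better.

We answer this question for all *local* procedures. These use the distribution only through the probabilities of the outcomes they sample, which is the natural restriction when $D$ is too large to enumerate. Suppose $|D|\ge 2k+1$. We show that **every local unbiased procedure that sees at most $k$ distinct outcomes equals the unordered set estimator plus noise of conditional mean zero** (Theorem 2). We assume neither linearity nor symmetry, and the result is exact for each $k$. It applies to every quantity that such a procedure can estimate, including policy gradients.

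**Related work.** The estimator originates with Murthy (1957), who improved the estimators of Raj (1956) by discarding the order of the sample. This is an instance of sufficiency (Basu, 1958; Pathak, 1961). Its connections to sampling with replacement and to threshold estimators appear in Pathak (1964), Andreatta & Kaufman (1986) and Cohen & Kaplan (2008). Sufficiency improves a given estimator, but does not compare the improvements of two different ones.

Such a comparison needs completeness (Lehmann & Scheffé, 1950). Completeness holds for independent samples whose probabilities are not observed (Halmos, 1946). It fails in the usual model of survey sampling, where no uniformly best estimator exists (Godambe, 1955; Godambe & Joshi, 1965; Basu, 1971). The closest positive results fix the sampling design and require the estimator to ignore labels (Hartley & Rao, 1968; Royall, 1968; Särndal, 1976). Results that also optimize the design use a summed or worst-case variance (Szegedy, 2006; Aronow & Lopatto, 2026). We allow labels and compare designs on every instance. To our knowledge, the completeness theorem behind this is new.

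For gradients, REINFORCE (Williams, 1992) with a leave-one-out baseline, or RLOO (Kool et al., 2019), is now standard. Zhou et al. (2026) analyze it as a U-statistic and prove asymptotic optimality within a class of baseline methods that use independent samples. He et al. (2026) prove variance reduction for sibling baselines with independently sampled branches. Our results identify the optimum at a finite budget and allow dependent samples.

## 2 Preliminaries

The domain $D$ is finite, and $p$ ranges over all distributions on $D$. We write $p_T$ and $f_T$ for restrictions to $T\subseteq D$, and $\|x\|$ for the sum of the entries of a nonnegative vector. In general $f(x)$ may be any data attached to the outcome $x$.

**The unordered sample.** Draw from $p$, remove the outcome, renormalize, and repeat until $k$ outcomes have been drawn or the support is exhausted. The resulting set is $S^k$, the Gumbel-Top-$k$ sample. We write $P(S)$ for the probability that $S^k=S$. For a possible value $S$,

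$$P(S)=\sum_{\text{orderings }b\text{ of }S}\ \prod_{i}\frac{p(b_i)}{1-\sum_{j<i}p(b_j)},$$

which depends only on $p_S$. An *observation* is a pair $(S,p_S)$ that has positive probability under some $p$.

**Topping up.** Given $T\subseteq\operatorname{supp}p$ with $|T|\le k$, we can run the same process starting from $T$. This *tops up* $T$ to a set $\hat S$. The probability of reaching $S\supseteq T$ is denoted by $P^{D\setminus T}(S\setminus T)$, and it also depends only on $p_S$. We define

$$R(S,T)=\frac{P^{D\setminus T}(S\setminus T)}{P(S)}.$$

For $T=\{s\}$ this is the leave-one-out ratio of Kool et al. (2020).

**Unordered set estimators.** A target $J(p,f)\in\mathbb R^d$ has *order at most $k$* if

$$J(p,f)=\sum_{T\subseteq\operatorname{supp}p,\ |T|\le k}J_T(p_T,f_T)\tag{2}$$

for functions $J_T$ that are Borel in $p_T$. Murthy's construction gives the estimator

$$e_J(S^k)=\sum_{T\subseteq S^k}R(S^k,T)\,J_T(p_T,f_T).\tag{3}$$

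It is unbiased because $\sum_{S\supseteq T}P(S)R(S,T)=1$. For the target (1) it is the unordered set estimator

$$e^{\rm US}(S^k)=\sum_{s\in S^k}p(s)R(S^k,\{s\})f(s).$$

**Local procedures.** A procedure consists of both a sampling rule and an estimate.

**Definition 1.** A *procedure with budget $k$* returns a random set $T\subseteq\operatorname{supp}p$ with $|T|\le k$ and an integrable estimate $e\in\mathbb R^d$. It is *local* if there are kernels $K_{T_0}$, Borel in $p_{T_0}$, such that for all $p$, $f$ and $T_0\subseteq\operatorname{supp}p$,

$$\Pr(T=T_0,\ e\in A)=K_{T_0}(p_{T_0},f_{T_0};A).$$

For example, consider any randomized algorithm that repeatedly draws from $p$, possibly excluding outcomes it has already seen, and learns $x$, $p(x)$ and $f(x)$ for each draw. Without the exclusions, these are the probability-revealing samples of Onak & Sun (2018). Suppose the algorithm stops after seeing a set $T$ of at most $k$ outcomes. Then it is local, because the probability of each transcript depends only on $p_T$ and $f_T$.

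This covers plain Monte Carlo, RLOO, the stochastic sum-and-sample estimator, and rules that adapt to the observed rewards. Repeated draws of the same outcome are free. The importance-weighted estimator in Kool et al. (2020) is also local, since the joint law of the sample and its Gumbel threshold depends only on the sampled probabilities.

## 3 Methodology

We first prove completeness and use it to compare all local procedures. We then treat policy gradients, sequence models and distributions with full support.

### 3.1 Completeness of the unordered sample

The core of the paper is the following functional equation.

**Lemma 1.** *Let $k\ge0$ and $m>0$, and let $E$ be a finite set with $|E|\ge2k+1$. For each $k$-subset $S\subseteq E$, let $H_S$ be a real function on $\{x\in(0,\infty)^S:\|x\|\le m\}$. Assume that these functions are all Borel, or are all locally bounded on the region $\|x\|<m$. If*

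$$\sum_{S\subseteq\operatorname{supp}x,\ |S|=k}H_S(x_S)=0\qquad\text{for all }x\in[0,\infty)^E\text{ with }\|x\|=m,\tag{4}$$

*then every $H_S$ is identically zero.*

*Proof.* See Appendix A. ∎

The proof moves mass along the edges of a path with $2k+1$ vertices. Exactly one $k$-subset touches every edge of this path, so taking differences along all edges isolates one term of (4).

**Theorem 1.** *Let $|D|\ge2k+1$. If $\varphi$ is Borel and $\mathbb E[\varphi(S^k,p_{S^k})]=0$ for every $p$, then $\varphi$ vanishes at every observation.*

*Proof.* If $\|p_S\|=1$, then $S^k=S$ with certainty, so $\varphi(S,p_S)=0$. This includes all observations with $|S|<k$. For $|S|=k$, put $H_S(p_S)=P(S)\varphi(S,p_S)$. Equation (4) holds with $m=1$: it is the hypothesis when $|\operatorname{supp}p|\ge k$, and an empty sum otherwise. Lemma 1 gives $H_S=0$. ∎

### 3.2 Rao-Blackwellization of every local procedure

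Completeness ordinarily compares estimators under one sampling rule. Here it also determines the sampling rule.

**Theorem 2.** *Let $|D|\ge2k+1$. Let $(T,e)$ be a local procedure with budget $k$ and mean $J(p,f)=\mathbb E[e]$, and top up $T$ to $\hat S$. Then, for every $p$ and $f$:*

1. *$\hat S$ has the same distribution as $S^k$.*
2. *The law of $(T,e)$ given $\hat S=S$ depends only on $(S,p_S,f_S)$. Thus the whole procedure can be simulated from one unordered sample.*
3. *$J$ has order at most $k$, the estimator $e_J$ does not depend on the representation (2), and $\mathbb E[e\mid\hat S]=e_J(\hat S)$.*

*Consequently $\mathbb E[\ell(e_J(S^k))]\le\mathbb E[\ell(e)]$ for every convex function $\ell$. If $e$ has finite variance, then*

$$\operatorname{Cov}(e)=\operatorname{Cov}(e_J(S^k))+\operatorname{Cov}\big(e-e_J(\hat S)\big).\tag{5}$$

*Proof.* Fix $f$. Every possible value $S$ of $\hat S$ is a possible value of $S^k$. For $T_0\subseteq S$,

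$$\Pr(T=T_0,\ e\in A,\ \hat S=S)=K_{T_0}(p_{T_0},f_{T_0};A)\,P^{D\setminus T_0}(S\setminus T_0).\tag{6}$$

Hence $Q(S)=\Pr(\hat S=S)$ depends on $p$ only through $p_S$. The statistic $Q(S^k)/P(S^k)-1$ has mean $\sum_SQ(S)-1=0$ for every $p$. Theorem 1 gives $Q=P$, which is the first claim. Dividing (6) by $P(S)$ gives the second.

The functions $J_{T_0}=\int e\,K_{T_0}(p_{T_0},f_{T_0};de)$ represent $J$ as in (2). For this representation, (6) gives $\mathbb E[e\mid\hat S=S]=e_J(S)$. The estimators from two representations have equal means for all $p$, so they agree by Theorem 1. The last statements follow from Jensen's inequality and the law of total covariance. ∎

**Corollary 1.** *If $|D|\ge2k+1$, then $e^{\rm US}$ has the smallest variance, for every $p$ and $f$, among all local unbiased procedures for (1) with budget $k$.*

In particular, the three Rao-Blackwellizations of Kool et al. (2020) had to coincide, and any other local unbiased starting point gives the same result. By (5), a competitor ties on an instance only if its estimate equals $e^{\rm US}(\hat S)$ almost surely.

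If $T$ already has full size, topping up does nothing, and Theorem 2 characterizes the sampler.

**Corollary 2.** *Let $|D|\ge2k+1$. Suppose a rule selects $\min(k,|\operatorname{supp}p|)$ elements of the support, and the probability of selecting $S\subseteq\operatorname{supp}p$ is a Borel function of $(S,p_S)$. Then the selected set has the Gumbel-Top-$k$ distribution.*

The case $k=1$ is a version of the classical characterization of proportional division (see Ju et al., 2007).

**The threshold.** If $|D|\le k$, the estimator is exact. In all remaining cases uniform optimality fails.

**Theorem 3.** *If $k<|D|\le2k$, then no local unbiased procedure for (1) with budget $k$ has the smallest variance for all $p$ and $f$. The conclusions of Theorem 1 and Corollary 2 are also false.*

*Proof.* See Appendix B. ∎

### 3.3 The optimal policy gradient estimator

Each sampled outcome now reveals its reward $f(x)$ and its score $g(x)=\nabla_\theta\log p_\theta(x)\in\mathbb R^d$. A gradient estimator is *unbiased* if its mean is $\nabla_\theta\mathbb E_{p_\theta}[f]$ for every $f$ and every differentiable family $p_\theta$ with constant support.

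We call the estimator *centered* if adding one common vector to all scores leaves the law of $(T,e)$ unchanged. The main examples are estimators $\sum_s a_sg(s)$ whose coefficients, or advantages, do not use the scores and sum to zero. RLOO is one of these. A centered estimator never needs the gradient of the normalizing constant of $p_\theta$.

For $k\ge2$, the estimator with built-in baseline of Kool et al. (2020) can be written as

$$e^{\rm USPGBL}(S^k)=\sum_{\{s,s'\}\subseteq S^k}p(s)p(s')R(S^k,\{s,s'\})\,\big(g(s)-g(s')\big)\big(f(s)-f(s')\big).\tag{7}$$

To see this, note that their estimator multiplies $p(s)R(S^k,\{s\})g(s)$ by $f(s)$ minus a baseline. That baseline gives weight $p(s)$ to $f(s)$ and weight $p(s')R(S^k,\{s,s'\})/R(S^k,\{s\})$ to each other $f(s')$. These weights sum to one, as follows by conditioning on the first draw when topping up $\{s\}$. Collecting terms by pairs gives (7).

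**Theorem 4.** *Let $k\ge2$ and $|D|\ge2k+1$. Every centered, local, unbiased gradient estimator with budget $k$ satisfies $\mathbb E[e\mid\hat S]=e^{\rm USPGBL}(\hat S)$. Hence (7) has the smallest covariance matrix in this class, in the positive semidefinite order, for every model and reward.*

*Proof.* Fix arbitrary $p$, $f$ and $g$. At $\theta=0$, the family $p_\theta(x)\propto p(x)\exp(\theta^\top g(x))$ has score $g-\mathbb E_p[g]$ and policy gradient $\operatorname{Cov}_p(g,f)$. Since the estimator is centered, its mean on the data $(f,g)$ is

$$\operatorname{Cov}_p(g,f)=\sum_{\{s,s'\}}p(s)p(s')\big(g(s)-g(s')\big)\big(f(s)-f(s')\big).$$

This target has order at most two, and its estimator (3) is (7). Apply Theorem 2. ∎

In particular, (7) is never worse than RLOO with $k$ samples.

**Dropping the centering.** Without centering there is no uniformly best estimator (Section 4.2), but we can identify the remaining freedom. A *weighting* is a local procedure that uses only probabilities and rewards and returns a vector $a\in\mathbb R^D$ vanishing outside $T$. Its gradient estimate is $\sum_sa_sg(s)$. Backpropagation through a loss built from the sampled log-probabilities and rewards has this form.

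**Theorem 5.** *Let $|D|\ge2k+2$. For every unbiased weighting with budget $k$ there is a function $b$ such that its gradient estimate has the same Rao-Blackwellization as*

$$\big(f(X)-b(S^{k-1},p_{S^{k-1}},f_{S^{k-1}})\big)\,g(X),$$

*where $X\sim p$ is independent of $S^{k-1}$.*

*Proof.* See Appendix C. ∎

So the only choice left is a baseline computed from $k-1$ samples. This parallels Hoeffding's (1977) description of the unbiased estimators of zero for independent samples under moment constraints.

### 3.4 Sampling without replacement at every prefix

Kool et al. (2020) suggest applying their estimator to the individual decisions of a structured model. We show that doing so is optimal for any fixed branching schedule.

Let $D=\mathcal A^L$. Each prefix $u$ of length less than $L$ has an arbitrary next-symbol distribution $p_u$ on $\mathcal A$ and a fixed width $k_u\ge1$. A symbol may stand for a token or a whole segment.

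A *tree procedure* returns an estimate and a tree of prefixes, rooted at the empty prefix. Each $u$ has at most $k_u$ children, and all edges have positive probability. Locality is as in Definition 1, except that the kernel may now use the probability of each edge of the tree, together with the rewards of its complete sequences.

The *nested sample* gives each reached prefix $u$ an independent unordered sample $S_u$ of size $k_u$ from $p_u$ as its children. Let $R_u$ denote the ratio $R$ for $p_u$, and put $W_u(c)=p_u(c)R_u(S_u,\{c\})$. Let $\omega(u)$ be the product of these weights along the path to $u$. Set $\hat v=f$ on complete sequences, and define

$$\hat v(u)=\sum_{c\in S_u}W_u(c)\,\hat v(uc),$$

$$a^*_{u,c}=\omega(u)\sum_{c'\in S_u\setminus\{c\}}p_u(c)p_u(c')R_u(S_u,\{c,c'\})\big(\hat v(uc)-\hat v(uc')\big),$$

with $a^*_{u,c}=0$ for edges outside the tree.

**Theorem 6.** *Suppose $|\mathcal A|\ge2k_u+1$ for all $u$. For every model, reward and convex loss:*

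1. *$\hat v(\emptyset)$ is optimal among local unbiased tree procedures for (1).*
2. *If all $k_u\ge2$, then $\sum_{u,c}a^*_{u,c}\nabla_\theta\log p_u(c)$ is optimal among unbiased gradient estimators $\sum_{u,c}a_{u,c}\nabla_\theta\log p_u(c)$ whose coefficients come from a local tree procedure, vanish outside its tree, and satisfy $\sum_ca_{u,c}=0$ at every $u$.*

*Proof.* See Appendix D. ∎

### 3.5 Distributions with full support

So far we have required unbiasedness also when some probabilities are zero. A softmax without masking never produces such distributions. For estimators of bounded variance, this makes no difference.

**Theorem 7.** *Let $|D|\ge2k+1$, fix $f$, and let $J$ have order at most $k$ with $e_J$ bounded, as holds for $e^{\rm US}$ and (7). Consider a procedure with budget $k$ that is defined, local and unbiased for $J$ only on distributions with full support. Assume:*

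1. *Its second moment is bounded over these distributions.*
2. *If such distributions $q$ converge to $p$ and $|\operatorname{supp}p|\ge k$, then $\Pr_q(T\not\subseteq\operatorname{supp}p)\to0$.*

*Then, at every distribution with full support, $\hat S$ has the law of $S^k$ and $\mathbb E[e\mid\hat S]=e_J(\hat S)$. The second assumption is automatic for the sampling algorithms described in Section 2.*

*Proof.* See Appendix E. ∎

Thus such an algorithm can beat the unordered set estimator at one softmax distribution only by having unbounded variance over the others.

**Scope & limitations.** The budget is a hard limit on distinct outcomes, and unbiasedness is required for all distributions, not only those of one architecture. We make no claim against methods that inspect more of the distribution. These include exact summation of the most probable outcomes, stratified sampling, priority sampling and continuous relaxations. Theorem 6 fixes the widths and does not optimize them.

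### 3.6 Relation to classical results

**Relation to Godambe's theorem.** In survey sampling, all selection probabilities are known and only $f$ varies. One can then tune an unbiased estimator to be exact at any chosen $f$, which rules out a uniform optimum. In our setting $p$ varies too, and its unsampled entries are hidden. Theorems 2 and 3 show that this removes the obstruction exactly when the sample covers less than half of the domain.

**Relation to U-statistics.** Halmos (1946) shows that U-statistics are the best unbiased estimators from independent samples alone. The estimators (3) have the same role when samples come with their probabilities and only distinct outcomes are charged.

## 4 Examples

We report no experiments. The following calculations illustrate the possible gain and show why two of our assumptions are needed.

### 4.1 Two samples at low entropy

Let one outcome have probability $1-\varepsilon$ and reward $1$. Spread the remaining mass evenly over $N$ outcomes with reward $0$, and let $\theta$ be the logit of the first outcome. With $k=2$, RLOO equals $1/2$ with probability $2\varepsilon(1-\varepsilon)$ and is zero otherwise. As $N\to\infty$, (7) equals $\varepsilon/(1+\varepsilon)$ with probability $1-\varepsilon^2$ and is zero otherwise. The two variances are

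$$\frac{\varepsilon(1-\varepsilon)}2-\varepsilon^2(1-\varepsilon)^2\qquad\text{and}\qquad\frac{\varepsilon^4(1-\varepsilon)}{1+\varepsilon}.$$

For small $\varepsilon$, almost all of the variance of RLOO is the noise term in (5).

### 4.2 No uniform optimum without centering

Let $p$ have full support, and let $f$ take each of the values $0$ and $1$ on more than $k$ outcomes. Put $\pi=\mathbb E_p[f]$ and consider $p_\theta\propto p\exp(\theta f)$ at $\theta=0$. The score is $f-\pi$. REINFORCE with the constant baseline $1-\pi$ always returns the exact gradient $\pi(1-\pi)$.

A uniformly best weighting would therefore satisfy $\sum_sa_s(f(s)-\pi)=\pi(1-\pi)$ almost surely on all these instances. Fix a set $T_0$ that has positive probability. Moving mass among outcomes outside $T_0$ varies $\pi$ over an interval and leaves the law of $a$ on $\{T=T_0\}$ unchanged. This is a contradiction, since an affine function cannot equal $\pi(1-\pi)$ at three points.

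### 4.3 A softmax estimator with unbounded variance

Fix a full-support $p^\circ$ and a nonzero $f^\circ$. For $X\sim p$, the difference estimator

$$\mathbb E_{p^\circ}[f^\circ]+f(X)-\frac{p^\circ(X)f^\circ(X)}{p(X)}$$

is unbiased whenever $p$ has full support, and it is exact at $(p^\circ,f^\circ)$. Its variance diverges as $p(x)\to0$ at any $x$ with $f^\circ(x)\ne0$. So the first assumption of Theorem 7 cannot be dropped.

## 5 Discussion

When the domain has more than $2k$ elements, local unbiased estimation from $k$ outcomes has one best solution, and it does not depend on the entropy, the reward or the loss. To improve on it, a method must accept bias or use more information about the model. For gradient weightings, the fact that the score has mean zero is such information, and Theorem 5 shows that it permits only a change of baseline.

Two questions remain open here: how to allocate a total budget adaptively across a tree, and how much can be gained by allowing a small bias.

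## A Proof of the functional equation (Lemma 1)

Call a function *regular* if it satisfies whichever of the two regularity assumptions was made. We write $T+i$ for $T\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $x_{-l}$ for $x$ with entry $l$ removed.

We use one classical fact about Cauchy's equation (Aczél, 1966). Suppose $\psi(a+b)=\psi(a)+\psi(b)$ whenever $a,b\ge0$ and $a+b\le M$. If $\psi$ is Borel or bounded on some subinterval, then $\psi(t)=ct$ on $[0,M]$.

We argue by induction on $k$, for all $m$ and $E$ at once. For $k=0$, equation (4) says that $H_\emptyset=0$. Let $k\ge1$. Extend $H_S$ by zero to vectors with a zero entry, so that (4) can be summed over all $k$-subsets. Taking $x$ supported on $S$ shows that $H_S(x_S)=0$ when $\|x_S\|=m$.

**Step 1: the labels do not matter.** Fix $i\ne j$ and $0<a<m$. Subtract the instances of (4) with $(x_i,x_j)=(a,0)$ and $(x_i,x_j)=(0,a)$, keeping all other entries equal. This gives

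$$\sum_{T\subseteq E\setminus\{i,j\},\ |T|=k-1}\big[H_{T+i}(x_T,a)-H_{T+j}(x_T,a)\big]=0$$

for every nonnegative $x$ on $E\setminus\{i,j\}$ of total mass $m-a$. That set has at least $2(k-1)+1$ elements, so each bracket vanishes by induction.

Thus moving one entry to an unused label does not change the value of $H$. As $|E|>k$, such moves connect any two placements of $k$ entries on distinct labels. Hence there is one regular symmetric function $h$ with $H_S(x_S)=h(x_S)$ for all $S$.

**Step 2: a path isolates one term.** Choose $a_l,b_l\ge0$ for $l=1,\dots,k$ with $\sum_l(a_l+b_l)\le m$. Let $C_l$ act on the $l$-th argument of a function by

$$C_l\psi=\psi(a_l+b_l)-\psi(a_l)-\psi(b_l)+\psi(0).$$

Arrange $2k+1$ distinct labels in a path

$$v_0,\ u_1,\ v_1,\ u_2,\ \dots,\ u_k,\ v_k.$$

Place the mass $a_l$ on either $u_l$ or $v_{l-1}$, and the mass $b_l$ on either $u_l$ or $v_l$. Put the leftover mass on $v_0$. Add up (4) over all $4^k$ placements, with one factor $-1$ for each of the $2k$ movable masses that is placed on a $v$-label.

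If $S$ contains neither endpoint of some edge, then $x_S$ does not depend on the choice made for that edge, and the terms for $S$ cancel. A $k$-set that meets all $2k$ edges must consist of interior vertices, no two of them adjacent. The only such set is $\{u_1,\dots,u_k\}$. Its contribution gives

$$C_1\cdots C_k\,h=0.\tag{8}$$

**Step 3: solving (8).** Let $x\in(0,\infty)^k$ and $\varepsilon>0$. Put $M_l=\max(x_l,\varepsilon)$, and suppose $\sum_lM_l\le m$. Let $L_l$ act on the $l$-th argument by

$$L_l\psi=\frac{\psi(x_l)}{x_l}-\frac{\psi(\varepsilon)}{\varepsilon}.$$

We claim that $L_1\cdots L_jC_{j+1}\cdots C_kh=0$ whenever $a_l+b_l\le M_l$ for all $l>j$. For $j=0$ this is (8). Assume it for $j-1$, and view $L_1\cdots L_{j-1}C_{j+1}\cdots C_kh$ as a function of the remaining argument $t\in[0,M_j]$. This function vanishes at $0$ and is additive. It is also Borel, or locally bounded on $(0,M_j)$. It is therefore linear, and $L_j$ annihilates it. This proves the claim.

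Put $w(x)=h(x)/\prod_lx_l$, and let $x^I$ be $x$ with the entries in $I$ replaced by $\varepsilon$. The claim for $j=k$ reads

$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|}w(x^I)=0.$$

Share each term with $I\ne\emptyset$ equally among the elements of $I$. By symmetry of $w$, we obtain

$$w(x)=\sum_{l=1}^kA_\varepsilon(x_{-l})\qquad\text{whenever }\sum_l\max(x_l,\varepsilon)\le m,\tag{9}$$

where $A_\varepsilon$ is the symmetric function

$$A_\varepsilon(y)=\sum_{I\subseteq\{1,\dots,k-1\}}\frac{(-1)^{|I|}}{|I|+1}\,w(y^I,\varepsilon).$$

**Step 4: removing $\varepsilon$.** Let $y\in(0,\infty)^{k-1}$ and $0<\varepsilon'<\varepsilon$ satisfy $\|y\|+k\varepsilon<m$. Put $B=A_\varepsilon-A_{\varepsilon'}$. For $I\subseteq\{1,\dots,k-1\}$, let $B_I$ be the value of $B$ at the subvector $y_I$, padded to length $k-1$ with copies of $\varepsilon$.

Pad $y_I$ to length $k$ in the same way. Equation (9) applies to this vector for both $\varepsilon$ and $\varepsilon'$. Subtracting gives

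$$(k-|I|)\,B_I+\sum_{i\in I}B_{I-i}=0.$$

Induction on $|I|$ shows that every $B_I$ is zero. In particular $B(y)=0$.

For $\|y\|<m$ we may therefore define $A(y)=A_\varepsilon(y)$, using any $\varepsilon<(m-\|y\|)/k$. One value of $\varepsilon$ works on a whole neighborhood of $y$, so $A$ is regular. For any positive $x$ with $\|x\|\le m$, taking $\varepsilon<\min_lx_l/k$ in (9) gives

$$h(x)=\Big(\prod_lx_l\Big)\sum_lA(x_{-l}).\tag{10}$$

**Step 5: lowering the order.** Substitute (10) into (4) and group the terms by $T=S-l$. Since $\sum_{l\notin T}x_l=m-\|x_T\|$, we get

$$\sum_{T\subseteq\operatorname{supp}x,\ |T|=k-1}\big(m-\|x_T\|\big)\Big(\prod_{t\in T}x_t\Big)A(x_T)=0$$

whenever $\|x\|=m$. Terms with $\|x_T\|=m$ are defined to be zero. This is (4) for $k-1$, with regular summands. By induction $A=0$, and (10) gives $h=0$. ∎

## B Proof of sharpness (Theorem 3)

Put $r=|D|-k$, so that $1\le r\le k$. Fix $(p^\circ,f^\circ)$ such that the support $U$ of $p^\circ$ has $k+1$ elements.

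For distinct $i,j\in U$, choose $r$ disjoint ordered pairs as follows. The first is $(i,j)$. Each of the $r-1$ labels outside $U$ is the second element of a pair whose first element lies in $U\setminus\{i,j\}$. Let $Z$ be the set of the $k-r$ unpaired labels.

Suppose $S$ consists of $Z$ and one element of each pair. Then set $\chi(S)=(-1)^t$, where $t$ is the number of second elements chosen. For all other sets put $\chi(S)=0$. Define

$$\varphi_{ij}(S,p_S)=\frac{\chi(S)\,(1-\|p_S\|)\prod_{s\in S}p(s)}{P(S)}.$$

Writing $1-\|p_S\|=\sum_{x\notin S}p(x)$ gives, for every $p$,

$$\mathbb E[\varphi_{ij}]=\sum_{|V|=k+1}\Big(\prod_{v\in V}p(v)\Big)\sum_{S\subset V,\ |S|=k}\chi(S)=0.$$

Indeed, if $V$ contains a set with $\chi(S)\ne0$, then it contains exactly two, and their signs are opposite. So completeness fails. Moreover $|\varphi_{ij}|\le1$, because $P(S)\ge\prod_{s\in S}p(s)$. Thus $P(S)(1+\varphi_{ij})$ is a second sampling rule of the kind in Corollary 2.

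Under $p^\circ$, the possible samples are the sets $U-l$. On these, $P(S)\varphi_{ij}$ takes opposite nonzero values at $U-i$ and $U-j$, and is zero elsewhere. Hence the $\varphi_{ij}$ span all functions of the sample with mean zero under $p^\circ$. We can therefore choose constants $c_{ij}$ such that the local unbiased estimator

$$e^{\rm US}-\sum_{i\ne j}c_{ij}\varphi_{ij}$$

has variance zero at $(p^\circ,f^\circ)$.

We finish as in Basu (1971). A uniformly best procedure would have to be exact on every instance with support size $k+1$. On one such instance, choose a set $T_0$ returned with positive probability. Changing $f$ at a point of the support outside $T_0$ changes (1), but leaves $K_{T_0}$ unchanged. The procedure cannot be exact on both instances. ∎

## C Proof of the baseline representation (Theorem 5)

Fix $f$, and let $a$ be an unbiased weighting. Consider the families $p+\theta\eta$, where $\eta$ sums to zero and is supported in $\operatorname{supp}p$. Unbiasedness gives

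$$\sum_{i\in\operatorname{supp}p}\eta_i\Big(\frac{\mathbb E[a_i]}{p(i)}-f(i)\Big)=0.$$

Hence $\mathbb E[a_i]=p(i)\big(f(i)-\beta(p)\big)$ for some scalar $\beta(p)$.

Let $c(S)$ be the Rao-Blackwellization of the REINFORCE weighting $\mathbf 1\{X=i\}f(i)$ minus that of $a$. Then $c(S)$ vanishes outside $S$, and $\mathbb E[c_i]=p(i)\beta(p)$. For $|S|=k$, put $H_{S,i}=P(S)c_i(S)$ and $H_S=\sum_iH_{S,i}$. If $|\operatorname{supp}p|\ge k$, then

$$\sum_{S\ni i}H_{S,i}=p(i)\beta(p),\qquad\sum_SH_S=\beta(p).\tag{11}$$

In this appendix, sums over $S$ and $T$ run over subsets of the support of sizes $k$ and $k-1$, respectively.

**Fixing one probability.** Fix $i$ and set $p(i)=t\in(0,1)$. By (11),

$$\sum_{S\not\ni i}H_S(p_S)=\sum_{T\not\ni i}G_T(p_T),\qquad G_T(y)=\frac{H_{T+i,i}(y,t)}t-H_{T+i}(y,t).$$

This also holds when $|\operatorname{supp}p|<k$, since both sums are then empty. Taking $p$ supported on $T+i$ shows that $G_T(y)=0$ when $\|y\|=1-t$.

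For $\|y\|<1-t$, define $B_T^{i,t}(y)=G_T(y)/(1-t-\|y\|)$. Expanding $1-t-\|p_T\|$ as the sum of the probabilities outside $T+i$ turns the right-hand sum into a sum over $k$-sets. Lemma 1, applied on $D-i$ with $m=1-t$, now gives

$$H_S(x)=\sum_{l\in S}x_l\,B^{i,t}_{S-l}(x_{S-l})\qquad\text{for }i\notin S,\ \|x\|\le1-t.\tag{12}$$

**Independence of $i$ and $t$.** Let $i,i'\notin T$ and $\|y\|<1-\max(t,t')$. Choose a set $E\supseteq T$ of size $2k-1$ that avoids $i$ and $i'$. Extend $y$ to a positive vector $x$ on $E$ with $\|x\|<1-\max(t,t')$. For each $(k-1)$-subset $T'\subset E$, put

$$d_{T'}=\frac{B^{i,t}_{T'}(x_{T'})-B^{i',t'}_{T'}(x_{T'})}{\prod_{l\in T'}x_l}.$$

By (12), $\sum_{T'\subset S}d_{T'}=0$ for every $k$-subset $S\subseteq E$. The inclusion matrix between the $(k-1)$-subsets and the $k$-subsets of a $(2k-1)$-set is nonsingular over the reals (Gottlieb, 1966). Therefore $d=0$.

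So $B_T=B_T^{i,t}$ is a well-defined Borel function on $\|y\|<1$. It depends on $f$ only through $f_{T+i}$, for each of at least two choices of $i$. Hence it depends on $f$ only through $f_T$.

**The baseline.** Define $b(T,p_T,f_T)=(1-\|p_T\|)B_T(p_T)/P(T)$, where $P(T)$ refers to sample size $k-1$. Put $b=0$ when $\|p_T\|=1$. If $|\operatorname{supp}p|>k$, equations (11) and (12) give

$$\beta(p)=\sum_T(1-\|p_T\|)B_T(p_T)=\mathbb E[b(S^{k-1})].$$

The weighting $\mathbf 1\{X=i\}\,b(S^{k-1})$ is local with budget $k$. Let $c'$ be its Rao-Blackwellization. Then $\mathbf 1\{\|p_{S^k}\|<1\}(c-c')$ has mean zero for every $p$, so it vanishes by Theorem 1. This proves the claim when $|\operatorname{supp}p|>k$. Otherwise $S^k$ is deterministic, and both Rao-Blackwellized gradient estimates equal the exact gradient. ∎

## D Proof for sequence models (Theorem 6)

**Completeness.** Draw $S_u$ independently at all prefixes, including those that are not reached. Suppose a Borel function of the resulting observations has mean zero for all choices of $(p_u)_u$. Fix all distributions but one, and average over the samples at the fixed prefixes. By Theorem 1, the result vanishes at every observation of the remaining prefix. Fix that observation and repeat with another prefix. After finitely many steps we find that the function vanishes everywhere.

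The nested sample with its edge probabilities is a function of these observations, so it is complete too.

**Topping up.** Given a local tree procedure, top up the children of every node, working from the root downward. As in (6), the probability of obtaining a given tree, jointly with any event for the estimate, depends on the model only through the edge probabilities of that tree.

The proof of Theorem 2 now applies. The topped-up tree has the law of the nested sample. The conditional mean of the estimate is the unique Borel function of this sample and its edge probabilities that has the same expectation for all models. By Jensen's inequality, it remains only to check the means of $\hat v(\emptyset)$ and $a^*$.

**The means.** Let $\pi(u)$ be the probability of the prefix $u$, and $v(u)$ the expected reward when continuing from $u$. Put $\omega(u)=0$ if $u$ is not reached. Induction on the depth gives $\mathbb E[\hat v(u)]=v(u)$ and $\mathbb E[\omega(u)]=\pi(u)$. This proves the first claim.

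The variables $\omega(u)$, $S_u$ and $(\hat v(uc))_c$ use disjoint sets of samples, so they are independent. The unbiasedness of (3) for pairs gives

$$\mathbb E[a^*_{u,c}]=\pi(u)\,p_u(c)\big(v(uc)-v(u)\big).\tag{13}$$

These are the coefficients of the exact policy gradient, and $\sum_ca^*_{u,c}=0$ by antisymmetry.

For a competitor $a$, vary $p_u$ alone, as at the start of Appendix C. Unbiasedness gives $\mathbb E[a_{u,c}]=p_u(c)\big(\pi(u)v(uc)-\beta_u\big)$ for some $\beta_u$ that does not depend on $c$. The zero-sum condition forces $\beta_u=\pi(u)v(u)$. So $a$ has the mean (13), and its conditional expectation given the topped-up tree is $a^*$. ∎

## E Proof for full support (Theorem 7)

Let $q\to p$ with $|\operatorname{supp}p|\ge k$. While fewer than $k$ outcomes have been drawn, the undrawn part of $\operatorname{supp}p$ has $q$-mass bounded away from zero. So the probability that topping up draws an outcome outside $\operatorname{supp}p$ tends to zero. The second assumption therefore also holds with $T$ replaced by $\hat S$ or by $S^k$.

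An algorithm from Section 2 can be run on one sequence of independent draws, rejecting excluded outcomes. Its set $T$ then lies among the first $k$ distinct values, which have the law of $S^k$. This shows that the second assumption is automatic for such algorithms.

For $|S|=k$ and a full-support $q$, let $H_S(q_S)$ be either

$$\Pr\nolimits_q(\hat S=S)-P(S)$$

or a fixed coordinate of

$$\mathbb E_q\big[e\,\mathbf 1\{\hat S=S\}\big]-P(S)\,e_J(S),$$

with $P$ and $e_J$ computed under $q$. By locality, these depend on $q$ only through $q_S$. In both cases the functions $H_S$ are bounded and sum to zero. If $q\to p$ with $|\operatorname{supp}p|\ge k$ and $S\not\subseteq\operatorname{supp}p$, then $H_S(q_S)\to0$. In the second case this uses the Cauchy–Schwarz inequality and the bound on the second moment.

Fix a full-support distribution $p^\circ$ and a nonprincipal ultrafilter $\mathcal U$ on the positive integers. For positive $x$ with $\|x\|\le1$, define

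$$\tilde H_S(x)=\lim_{j\to\mathcal U}H_S\big((1-\tfrac1j)\,x+\tfrac1j\,p^\circ_S\big).$$

These functions are bounded. For any $p$ with $|\operatorname{supp}p|\ge k$, take the limit of $\sum_SH_S(q_S)=0$ along $q=(1-1/j)p+p^\circ/j$. This gives (4) for $\tilde H$ with $m=1$. For smaller supports, (4) is an empty sum.

The locally bounded case of Lemma 1 gives $\tilde H=0$. At $x=p^\circ_S$ the sequence defining $\tilde H_S$ is constant, so $H_S(p^\circ_S)=0$. The two choices of $H_S$ give the two conclusions. ∎
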